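# On the Cost of an Exactly Prescribed Error Distribution in Adaptive Testing for Software Reliability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive testing strategies are usually judged by whether they approach the Optimal Allocation (OA) of tests, which leaves the distribution of the estimation error unknown. This paper shows that this distribution can be prescribed exactly, and determines the cost. Tests are independent with outcomes in $[0,1]$, the operational profile over $m$ subdomains is known, and the number of tests may be random. Let $Z$ have a positive density $f$ whose first five derivatives are bounded by multiples of $f$, as for the logistic and Student laws. We construct a strategy whose error is distributed exactly as $\delta Z$, whatever the outcome distributions are. Its expected number of tests is at most $(\mathcal P(f)+\varepsilon)\,t_{OA}+C(f,\varepsilon)\sqrt m/\delta$. Here $t_{OA}$ is the number of tests that OA needs for variance $\delta^2$, and $\mathcal P(f)$ is the least mean precision of a Gaussian mixture equal to $f$. For pass/fail outcomes and $\delta\to0$, no strategy improves the factor $\mathcal P(f)$ on average over any box of failure rates in $(0,1)^m$. For suitable nearly normal laws of variance one, the factor is arbitrarily close to one.

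**Index Terms**—Adaptive testing, operational profile, software reliability, exact distribution, sequential estimation

## 1 Introduction

A reliability estimate supports a release decision only if the size of its error can be judged. Lv, Yin, and Cai [1] therefore ask for an estimator that is unbiased, predictable, and economical in tests. Their benchmark is Optimal Allocation (OA), the Neyman allocation [2] computed from the true failure rates. They propose a gradient rule, AT-GD, whose allocation is designed to converge to OA.

Convergence of the allocation says little about the error of an actual assessment. The sample mean is generally biased under adaptive sampling. Its variance depends on the unknown failure rates, and its normal approximation is poor when few failures are observed.

The strongest form of predictability is an error distribution that is chosen before testing and is the same for all software. Bias, variance, and the probability of any degree of overconfidence are then known exactly. Stein [3] achieved this for normal observations. Huber [4] achieved it for the relative error of a single probability, with one family of laws and at the cost of operational testing. The question is which laws can be prescribed in a reliability assessment, and whether the savings of OA must be given up.

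This paper answers the question with a strategy called Adaptive Testing with an Exact Law (AT-EL). For independent tests with bounded outcomes, the results are as follows.

1. The error can be given a known, nearly normal law with mean zero and variance $\delta^2$. The expected number of tests is at most $(1+7\varepsilon)t_{OA}+C\varepsilon^{-4}\sqrt m/\delta$ (Theorem 1). The bound holds for every $\delta$, however rare the failures are.
2. Every law with a positive density whose first five derivatives are bounded by multiples of the density can be prescribed. Its leading cost is $\mathcal P(f)\,t_{OA}$ (Theorem 2).
3. For pass/fail outcomes, the factor $\mathcal P(f)$ is asymptotically optimal on average over every box of failure rates (Theorem 3). It is strictly larger than the Fisher information of $f$, so the information inequality does not give the correct cost.

To our knowledge, these results are new even for a single subdomain.

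Section 2 formulates the problem. Section 3 builds AT-EL and states its guarantees. Section 4 gives consequences and limitations, Section 5 discusses related work, and Section 6 concludes. Most proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions

1. The software is not modified during the assessment.
2. The input domain has subdomains $D_1,\dots,D_m$, with a known operational profile $p_i>0$, $\sum_i p_i=1$.
3. A test from $D_i$ returns a loss in $[0,1]$, independently of the past. The loss has an unknown law $P_i$ with mean $\theta_i$ and variance $\sigma_i^2$. In the *pass/fail* case it is the failure indicator.
4. A strategy chooses subdomains sequentially and may randomize. It stops almost surely after $N$ tests, of which $N_i$ are from $D_i$.

The strategy returns an estimate $\hat Q$ of $Q=\sum_i p_i\theta_i$. In the pass/fail case the reliability is $1-Q$. Put

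$$S=\sum_i p_i\sigma_i,\qquad M=\Big(\sum_i p_i^{2/3}\Big)^3\le m .$$

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $G$ is a standard normal variable independent of everything else.

### 2.2 Optimal Allocation Solution

With $t$ tests, OA has variance $S^2/t$, ignoring rounding. It thus needs $t_{OA}=S^2/\delta^2$ tests for variance $\delta^2$. By a version of Wolfowitz's inequality [5], adaptivity cannot reduce this number.

**Proposition 1.** *In the pass/fail case, suppose that a strategy is unbiased with variance at most $\delta^2$ for all $\theta$. Then $E_\theta N\ge S^2/\delta^2$ for all $\theta$. If $\delta\le1/2$, then also $E_0N\ge1/(5\delta)$.*

**Proof.** See Appendix A. □

### 2.3 Error Laws and Their Price

A strategy is *$(f,\delta)$-exact* if $(\hat Q-Q)/\delta$ has density $f$ for all $P_1,\dots,P_m$. Two restrictions are unavoidable.

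**Observation 1.** *In the pass/fail case, no exact strategy has bounded $N$. A strategy whose error is exactly $\delta G$ has $E_0N\ge1/(5\delta^2)$, although $t_{OA}=0$ at $\theta=0$.*

**Explanation.** See Appendix A.

We therefore allow $N$ to be random and consider laws with heavier tails than the normal. Let $\mathcal S_r(L)$ be the set of positive $C^r$ probability densities with

$$|f^{(j)}|\le L^jf,\qquad 1\le j\le r .$$

Such a density is bounded and satisfies $f(x+y)\le e^{L|y|}f(x)$. Convolution with any probability law preserves $\mathcal S_r(L)$.

We call $f$ *regular* if $f\in\mathcal S_5(L)$ for some $L$. All Student and logistic densities are regular. Let $H$ be a centered logistic variable of variance one. Its density lies in $\mathcal S_7(L_0)$ for an absolute constant $L_0\ge1$.

The *price* of $f$ is

$$\mathcal P(f)=\inf\big\{E[1/V]:\ \mu+\sqrt V\,G\text{ has density }f\big\}.\tag{1}$$

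The infimum is over random pairs $(\mu,V)$ with $V>0$ that are independent of $G$.

## 3 Adaptive Solution with a Prescribed Error Law

The strategy works with *linear forms*. Each subdomain has finitely many *cells*. A test from $D_i$ falls in at most one cell of $D_i$, and it falls in cell $c$ with an unknown probability $\lambda_c$. For known real weights $w=(w_c)$, define

$$\Lambda(w)=\sum_c w_c\lambda_c,\qquad S_i(w)^2=\sum_{c\in D_i}w_c^2\lambda_c,\qquad W_i=\sum_{c\in D_i}w_c^2,$$

$$S(w)=\sum_iS_i(w),\qquad B(w)=\Big(\sum_iW_i^{1/3}\Big)^{3/2}.$$

To *sample $\Lambda(w)+Z$* means to output a variable with exactly that law, for every $\lambda$. The *cost* is the expected number of tests. The idea is to exchange unknown weight for noise of known law until no weight remains.

### 3.1 Exchanging Weight for Noise

Let $\Gamma_k$ denote a gamma variable with shape $k$ and rate one.

**Lemma 1.** *Let $Y$ be Poisson with mean $n\lambda$, and let $k\ge1$ be an integer. If $Y<k$, draw $a=-\Gamma_{k-Y}/n$ and set $\beta=0$. Otherwise set $a=0$ and draw $\beta\sim\mathrm{Beta}(Y-k+1,k)$. Then $a+\beta\lambda$ has the law of $\lambda-\Gamma_k/n$.*

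**Proof.** Take a Poisson process of rate $n$ on $[0,\infty)$. Let $Y$ count its points in $[0,\lambda]$, and let $T\sim\Gamma_k/n$ be its $k$th point. Given $Y<k$, we have $T-\lambda\sim\Gamma_{k-Y}/n$. Given $Y\ge k$, the ratio $T/\lambda$ is the $k$th smallest of $Y$ uniform variables, so $1-T/\lambda\sim\mathrm{Beta}(Y-k+1,k)$. □

The pair $(a,\beta)$ is generated without knowing $\lambda$. When $\beta=0$, the unknown has been eliminated.

### 3.2 AT-EL

#### 3.2.1 Test Allocation Scheme

A *round* has parameters $v>0$, $0<\varepsilon\le1$, $\kappa\ge1$ and $A\ge\kappa+1$. It ignores cells of weight zero and subdomains with $W_i=0$. Below, $i$ denotes the subdomain of cell $c$.

*Planning.* Set $e_i=AW_i^{1/3}B(w)^{1/3}/\sqrt v$. Run a Poisson$(e_i)$ number of tests in $D_i$, and let $Y_c^0$ be the cell counts. Compute

$$\hat\lambda_c=\frac{(1+\varepsilon)Y_c^0+\kappa}{e_i},\qquad U_i=\sum_{c\in D_i}w_c^2\Big(\hat\lambda_c+\frac1{e_i}\Big),$$

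$$n_i=e_i+\frac{\sqrt{U_i}\sum_j\sqrt{U_j}}{v},\qquad k_c=\lceil n_i\hat\lambda_c\rceil,\qquad s_c=\frac{w_c}{n_i}.$$

The plan determines the law of the centered *noise*

$$\gamma=\sum_cs_c(k_c-\Gamma_{k_c}),$$

in which the gamma variables are independent.

*Execution.* Run a Poisson$(n_i)$ number of new tests in $D_i$, with cell counts $Y_c$. Apply Lemma 1 independently in each cell to obtain $(a_c,\beta_c)$. Return

$$a=\sum_cw_c(a_c+k_c/n_i),\qquad w_c'=\beta_cw_c .$$

**Lemma 2.** *Let $\alpha=5/(4\varepsilon\kappa)$. A round has the following properties.*

1. *Given the plan, $a+\Lambda(w')$ has the law of $\Lambda(w)+\gamma$.*
2. *For every plan, $\operatorname{Var}\gamma\le v$ and $|s_c|\le\sqrt v/A$.*
3. *$\Pr\{w'_c\ne0\}\le\alpha$, $E\,S(w')^2\le\alpha S(w)^2$, and $E\,B(w')\le\sqrt\alpha\,B(w)$.*
4. *The cost is at most $(1+\varepsilon)^2S(w)^2/v+(2A+2/\varepsilon)B(w)/\sqrt v$.*

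**Proof.** See Appendix B. □

#### 3.2.2 Correction of the Error Law

A round leaves some weight, and its noise law depends on the plan. Repeated rounds remove both defects at a constant-factor cost.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, if $Z$ has a density in $\mathcal S_4(L)$, then $\Lambda(w)+Z$ can be sampled at cost at most $C_0\big(L^2S(w)^2+LB(w)\big)$.*

The constant factor disappears if one accurate round does most of the work and Lemma 3 handles what remains.

**Lemma 4.** *Let $v,b>0$, $0<\varepsilon\le1$, and $\ell=\max(1,L_0\sqrt v/b)$. Then $\Lambda(w)+\sqrt v\,G+bH$ can be sampled at cost at most*

$$(1+\varepsilon)\frac{S(w)^2}{v}+C\Big(\frac{\ell^5}{\varepsilon}+\frac{\ell^2}{\varepsilon^2}\Big)\frac{B(w)}{\sqrt v}.$$

**Proof of Lemmas 3 and 4.** See Appendix C. □

#### 3.2.3 Parameter Estimation

A pilot converts the assessment problem into a linear form.

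**Lemma 5.** *Let $\delta>0$ and $0<\varepsilon\le1$. At cost $\sqrt M/\delta$, one can choose cells, weights $w$, and a number $x$ such that $Q=x+\Lambda(w)$ and*

$$E\,S(w)^2\le(1+\varepsilon)S^2+3\delta\sqrt M/\varepsilon,\qquad B(w)\le2\varepsilon^{-1/4}\sqrt M .$$

**Proof.** See Appendix B. □

#### 3.2.4 Cost Analysis

**Theorem 1.** *Let $0<\varepsilon\le1/2$, $\delta>0$, and $Z_\varepsilon=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,H$. There is a strategy such that, for all $P_1,\dots,P_m$, the error $\hat Q-Q$ has exactly the law of $\delta Z_\varepsilon$ and*

$$EN\le(1+7\varepsilon)\frac{S^2}{\delta^2}+C\varepsilon^{-4}\frac{\sqrt M}{\delta}.$$

*In particular, $\hat Q$ is unbiased with variance exactly $\delta^2$.*

**Theorem 2.** *Let $f$ be regular. Then $\mathcal P(f)<\infty$. For all $\varepsilon,\delta>0$ there is an $(f,\delta)$-exact strategy such that, for all $P_1,\dots,P_m$,*

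$$EN\le(\mathcal P(f)+\varepsilon)\frac{S^2}{\delta^2}+C(f,\varepsilon)\frac{\sqrt M}{\delta}.$$

*The constant $C(f,\varepsilon)$ depends only on $f$ and $\varepsilon$.*

**Proof of Theorems 1 and 2.** See Appendix D. □

**Theorem 3.** *Consider pass/fail outcomes and any density $f$. Fix the profile and a compact box $\Theta\subset(0,1)^m$ of positive volume. For each $\delta$, take any strategy for which $(\hat Q-Q)/\delta$ has density $f$ at every $\theta\in\Theta$. Then*

$$\liminf_{\delta\to0}\frac1{|\Theta|}\int_\Theta\frac{\delta^2E_\theta N}{S(\theta)^2}\,d\theta\ \ge\ \mathcal P(f).$$

**Proof.** See Appendix E. □

Let $\varepsilon\to0$ slowly with $\delta$ in Theorem 2. For a regular $f$, this gives one family of strategies that attains the bound of Theorem 3 on every box.

#### 3.2.5 AT-EL Algorithm

For the law in Theorem 1, put $v=1-\varepsilon$ and $b=\sqrt\varepsilon$, and let $f$ be the density of $Z_\varepsilon$. Take $\eta$ and the round parameters from the proof of Lemma 4.

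1. Run the pilot of Lemma 5 to obtain $x$ and $w$. Replace $w$ by $w/\delta$.
2. Plan a round. Let $v'$ be the variance of its noise $\gamma$.
3. Let $g$ be the density of $\gamma+\sqrt{v-v'}\,G+bH$, and put $\rho=(f-(1-\eta)g)/\eta$.
4. With probability $1-\eta$, execute the round and sample $\Lambda(w')+bH$ by Lemma 3. Add $a+\sqrt{v-v'}\,G$ to obtain $Y$.
5. Otherwise, use Lemma 3 to sample $Y$ as $\Lambda(w)$ plus noise of density $\rho$.
6. Return $\hat Q=x+\delta Y$.

Appendix D reduces a general regular law to a mixture of such procedures.

## 4 Consequences and Limitations

### 4.1 Exact Inference

For an exact strategy, the interval $[\hat Q-\delta z_2,\hat Q-\delta z_1]$ covers $Q$ with probability exactly $\int_{z_1}^{z_2}f$. This holds at every confidence level, and the width is known before testing.

For $\delta\le1/32$, choose $\varepsilon=\delta^{1/5}$ in Theorem 1. Then

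$$EN\le S^2/\delta^2+C\sqrt M\,\delta^{-9/5}.$$

By Proposition 1, the leading term is optimal at every $\theta$ among all unbiased strategies with variance at most $\delta^2$. The second part of that proposition shows that some term of order $1/\delta$ is necessary.

### 4.2 The Price of a Law

**Proposition 2.** *Every regular $f$ satisfies $\mathcal P(f)>\int (f')^2/f$.*

**Proof.** See Appendix E. □

Student's law with $\nu$ degrees of freedom is a Gaussian mixture of mean precision one, and its Fisher information is $(\nu+1)/(\nu+3)$. Its price therefore lies in $\big((\nu+1)/(\nu+3),\,1\big]$. Thus Stein's exact Student error is available for arbitrary bounded outcomes, at leading cost at most $t_{OA}$.

### 4.3 Relative Error

For very reliable software, relative accuracy is often the natural target.

**Corollary 1.** *Let $0<r\le1$ and $0<\varepsilon\le1/2$. There is a strategy such that, whenever $Q>0$, the relative error $\hat Q/Q-1$ has one known law with mean zero and variance $r^2$, and*

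$$EN\le(1+C\varepsilon)\frac{S^2}{r^2Q^2}+C\varepsilon^{-4}\frac{\sqrt M}{rQ}.$$

**Proof.** Begin with Huber's scheme [4]. Draw subdomains according to $p$, and mark a test with probability equal to its loss. Attach an independent unit exponential variable to each test. Let $T$ be their sum up to the $k$th mark, where $k=\lceil1/\varepsilon\rceil+2$. This costs $k/Q$, and $QT\sim\Gamma_k$.

Apply Theorem 1 with $\delta=rc_k/T$, where $c_k^2=(k-1)(k-2)$. The relative error has the law of $rc_kZ_\varepsilon/\Gamma_k$, with independent factors. It has mean zero and variance $r^2$. Finally,

$$E\delta^{-2}=\frac{k(k+1)}{c_k^2r^2Q^2}\le\frac{(1+\varepsilon)(1+3\varepsilon)}{r^2Q^2},\qquad E\delta^{-1}=\frac{k}{c_krQ}.\qquad\square$$

Huber's estimator alone needs about $1/(r^2Q)$ tests. As $r$ and $\varepsilon$ decrease suitably, Corollary 1 multiplies this by $S^2/Q\le1-Q$. The factor is at most $1/m$ when all failures lie in one of $m$ equally used subdomains.

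### 4.4 Limitations

The bounds concern the expected number of tests. Drawing from known densities is treated as free. The estimate is randomized and may fall outside $[0,1]$, although intersecting a confidence interval with $[0,1]$ preserves its coverage.

The constants are large, and no experiments were performed. We do not claim that the dependence on $\varepsilon$ or $M$ is optimal.

## 5 Related Work

First, this work is related to adaptive test allocation. Cai, Li, and Liu [6] model assessment as a controlled Markov chain, and [1] replaces their recursion by a gradient rule. Étoré and Jourdain [7] prove asymptotic normality with the optimal variance for adaptive stratified sampling. Carpentier and Munos [8] give finite-budget bounds for the variance formula evaluated at the realized allocation. Our pilot weights $p_i^{2/3}$ are suggested by their work. A recent posterior-sampling rule appears in [9]. These studies do not provide an error law that is free of the unknown parameters.

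Second, exact error laws go back to Stein [3], whose argument depends on normal data. The closest work is Huber's [4], from which we take the use of Poisson processes to remove an unknown parameter. His later method [10] recovers approximately the factor $1-Q$ for one Bernoulli mean. Like the scheme of [11], it bounds an error probability and does not fix the error law. Finite-sample inference is also available through betting [12] and stratified confidence sequences [13], where coverage is guaranteed by an inequality.

Third, exact simulation from coins of unknown bias is the subject of Bernoulli factories [14], [15]. Passing repeatedly to a residual law, with finite smoothness controlling the cost, follows the spirit of [14] and [16]. Exact sampling from exponential weights of unknown means appears in [17], and approximate transformations between location models appear in [18]. The Poisson–gamma relation behind Lemma 1 is classical [19]. The comparison in Lemma 4 is a multiplicative form of Lindeberg's replacement method.

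## 6 Conclusions and Future Work

With independent bounded outcomes and a random number of tests, any regular error law can be prescribed exactly. For pass/fail outcomes, its optimal asymptotic cost, averaged over any box of failure rates, is the OA cost multiplied by $\mathcal P(f)$. For nearly normal laws, exactness adds an arbitrarily small fraction to the leading cost.

It remains to evaluate $\mathcal P(f)$ for standard laws, to find the weakest conditions on $f$, and to reduce the constants enough for practical use.

## Appendix A

Write $D$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. Let $\pi_\theta$ be the law of $\hat Q$. We may assume $E_\theta N<\infty$. The chain rule and data processing give the standard inequality (see [20])

$$\sum_iE_\theta N_i\ \mathrm{kl}(\theta_i,u_i)\ge D(\pi_\theta\|\pi_u).\tag{A.1}$$

**Proof of Proposition 1.** Put $\Delta=Q(u)-Q(\theta)$ and $\bar\pi_t=(1-t)\pi_\theta+t\pi_u$. Differentiating $D(\pi_\theta\|\bar\pi_t)$ in $t$ gives, as in [21],

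$$D(\pi_\theta\|\pi_u)=\int_0^1t\int\frac{(d\pi_u-d\pi_\theta)^2}{d\bar\pi_t}\,dt\ge\frac{\Delta^2}{2(\delta^2+\Delta^2/4)}.$$

The last step is Cauchy–Schwarz, since $\bar\pi_t$ has variance at most $\delta^2+\Delta^2/4$.

Take $u_i=\theta_i+s\sigma_i$ in (A.1), divide by $s^2/2$, and let $s\to0$. This gives $E_\theta N\ge S^2/\delta^2$. For $\theta=0$, take $u_i=\delta$. Since $\mathrm{kl}(0,\delta)\le2\delta$, we get $2\delta E_0N\ge2/5$. □

**Explanation of Observation 1.** If $N$ is bounded, then $E_\theta e^{\mathrm i\omega\hat Q}$ is a polynomial in $\theta$. Exactness makes it equal to $e^{\mathrm i\omega Q(\theta)}Ee^{\mathrm i\omega\delta Z}$, which is not a polynomial for small $\omega\neq0$.

For normal error, take $\theta=0$ and $u_i=0.7$ in (A.1). Then $E_0N\log(10/3)\ge0.245/\delta^2$, which gives the claim. □

## Appendix B

**Proof of Lemma 2.** Write $B=B(w)$.

*Part 1.* Given the plan, the $Y_c$ are independent Poisson$(n_i\lambda_c)$ variables. Apply Lemma 1 in each cell and sum.

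*Part 2.* Since $k_c/n_i\le\hat\lambda_c+1/e_i$,

$$\operatorname{Var}\gamma=\sum_ck_cs_c^2\le\sum_iU_i/n_i\le v .$$

Also $|s_c|\le\sqrt{W_i}/e_i\le\sqrt v/A$, because $B^{1/3}\ge W_i^{1/6}$.

*Part 3.* If $w'_c\ne0$, then $Y_c\ge k_c$. This is impossible when $\lambda_c=0$. Otherwise it implies

$$\Big(\frac{Y_c}{n_i}-\lambda_c\Big)-(1+\varepsilon)\Big(\frac{Y^0_c}{e_i}-\lambda_c\Big)\ge\varepsilon\lambda_c+\frac\kappa{e_i}.$$

The first bracket has conditional mean zero given the plan, and $n_i\ge e_i$. Hence the left side has second moment at most $5\lambda_c/e_i$. The square of the right side is at least $4\varepsilon\kappa\lambda_c/e_i$. Chebyshev's inequality gives $\Pr\{w_c'\ne0\}\le\alpha$.

Since $\beta_c\le1$, it follows that $E(w'_c)^2\le\alpha w_c^2$. Minkowski's inequality in $L^2$ gives $ES(w')^2\le\alpha S(w)^2$. In $L^3$, applied to the terms $W_i^{1/3}$, it gives $EB(w')^2\le\alpha B^2$.

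*Part 4.* The cost is $2\sum_ie_i+E(\sum_i\sqrt{U_i})^2/v$. We have

$$\sum_ie_i=\frac{AB}{\sqrt v},\qquad \sum_i\sqrt{\frac{W_i}{e_i}}=\frac{B^{1/2}v^{1/4}}{\sqrt A},\qquad EU_i=(1+\varepsilon)S_i(w)^2+\frac{(\kappa+1)W_i}{e_i}.$$

As $A\ge\kappa+1$, Minkowski's inequality gives

$$\Big\|\sum_i\sqrt{U_i}\Big\|_2\le\sqrt{1+\varepsilon}\,S(w)+B^{1/2}v^{1/4}.$$

Square this and use $(y+z)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)z^2$. □

**Proof of Lemma 5.** Put $d_i=p_i^{2/3}M^{1/6}/\delta$, so that $\sum_id_i=\sqrt M/\delta$. Run $K_i\sim\mathrm{Poisson}(d_i)$ tests in $D_i$. Let $x_i$ be their mean, or $1/2$ if $K_i=0$. Then

$$E(x_i-\theta_i)^2\le E\frac1{2(K_i+1)}\le\frac1{2d_i}.$$

Put $q=1+\sqrt\varepsilon$, and choose an integer $J_i\ge0$ with $q^{-2J_i}\le1/d_i$. For each later outcome $X$ from $D_i$, round $y=X-x_i$ at random, preserving its mean, to a neighboring point of

$$\{0\}\cup\{\pm q^{-j}:0\le j\le J_i\}.$$

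Rounding adds variance at most $\varepsilon y^2/4+1/(4d_i)$.

Each nonzero grid point $y_c$ is a cell, with weight $w_c=p_iy_c$. With $x=\sum_ip_ix_i$, we have $Q=x+\Lambda(w)$ and

$$ES_i(w)^2\le p_i^2\big((1+\varepsilon/4)\sigma_i^2+1/d_i\big).$$

Since $\sum_ip_i/\sqrt{d_i}=M^{1/4}\sqrt\delta$,

$$\|S(w)\|_2\le\sqrt{1+\varepsilon/4}\,S+M^{1/4}\sqrt\delta .$$

Squaring and using $(y+z)^2\le(1+\varepsilon/2)y^2+(1+2/\varepsilon)z^2$ gives the first bound. The second follows from $W_i\le2p_i^2/(1-q^{-2})\le4p_i^2/\sqrt\varepsilon$. □

## Appendix C

For a function $g$ and a random variable $\gamma$, write $(g*\gamma)(z)=Eg(z-\gamma)$.

**Proof of Lemma 3.** Let $f$ be the density of $Z$. Multiplying $w$ and $Z$ by $L$ reduces the claim to $L=1$.

*The procedure.* The state consists of an offset $o$, weights $w$, a level $j$, and a density $\rho$. Initially $o=0$, $j=0$ and $\rho=f$. While $w\neq0$, plan a round with

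$$v=v_j=3^{-j}/400,\qquad\varepsilon=1,\qquad\kappa=45,\qquad A=46,$$

so that $\alpha=1/36$. For its noise $\gamma$, put $\rho^+=\rho+3(\rho-\rho*\gamma)$. Then

$$\rho=\tfrac34\,\rho*\gamma+\tfrac14\,\rho^+.\tag{C.1}$$

Toss an independent coin and proceed as follows.

- With probability $3/4$, execute the round and replace $(o,w)$ by $(o+a,w')$.
- With probability $1/4$, do not execute it, and replace $(j,\rho)$ by $(j+1,\rho^+)$.

When $w=0$, output $o$ plus a draw from $\rho$.

*Every $\rho^+$ is a density.* Its integral is one, so only positivity needs proof. For $|y|\le1/2$ we have $y-\log(1+y)\le y^2$. Lemma 2(2) therefore gives, for $u=\pm v^{-1/2}$,

$$\log Ee^{u\gamma}=\sum_ck_c\big(us_c-\log(1+us_c)\big)\le1 .$$

Thus $Ee^{|\gamma|/\sqrt v}\le2e$. Since $\sqrt v\le1/20$, Jensen's inequality and the bound $y^2e^{-y/2}\le16/e^2$ for $y\ge0$ give

$$Ee^{|\gamma|}\le(2e)^{1/20}<1.1,\qquad E\gamma^2e^{|\gamma|}\le12v .$$

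Put $\|g\|=\sup|g|/f$ and $\mathcal D_\gamma g=g-g*\gamma$. By $f(z+y)\le e^{|y|}f(z)$, Taylor's theorem, and $E\gamma=0$,

$$\|\mathcal D_\gamma g\|\le2.1\|g\|,\qquad\|\mathcal D_\gamma g\|\le6v\|g''\| .\tag{C.2}$$

Every density that can occur has the form $\rho_j=\prod_{l<j}(I+3\mathcal D_l)f$, where $\mathcal D_l$ comes from a noise planned at level $l$. These operators commute with each other and with differentiation. Grouping the terms of the product by their two largest indices gives

$$\rho_j-f=3\sum_{l<j}\mathcal D_lf+9\sum_{k<l<j}\mathcal D_l\mathcal D_k\prod_{h<k}(I+3\mathcal D_h)f .$$

Apply the second bound of (C.2) to $\mathcal D_l$ and $\mathcal D_k$, and the first to the other factors. Since $\|f''\|\le1$ and $\|f^{(4)}\|\le1$,

$$\|\rho_j-f\|\le18\sum_lv_l+324\sum_{k<l}v_kv_l\,7.3^k\le27v_0+162v_0^2\sum_{k\ge0}(7.3/9)^k<\tfrac12 .$$

Hence $\rho_j\ge f/2$.

*Exactness.* In each step, a nonzero weight survives with probability at most $1/4+3\alpha/4<1$. Zero weights stay zero, so the procedure stops almost surely.

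Associate with each state the law of $o+\Lambda(w)+Z_\rho$, where $Z_\rho$ has density $\rho$. By (C.1) and Lemma 2(1), the mass that this law gives to any fixed Borel set is a bounded martingale. It starts at the target probability and ends at the conditional probability for the output. The output therefore has the target law.

*Cost.* Put $\Phi=3^j\big(S(w)^2+B(w)\big)$. By Lemma 2(4), a step costs at most $C\Phi$. By Lemma 2(3), the conditional expectation of the next value of $\Phi$ is at most

$$\big(\tfrac14\cdot3+\tfrac34\cdot\tfrac16\big)\Phi=\tfrac78\Phi .$$

Summing the geometric series completes the proof. □

**Proof of Lemma 4.** Put $L=\ell/\sqrt v$, so that the density $h$ of $bH$ lies in $\mathcal S_7(L)$. Let $\eta=\varepsilon/(15C_0\ell^2)$. Plan a round with variance parameter $v$, accuracy parameter $\varepsilon/7$, and

$$\kappa=\frac{35}{4\varepsilon\eta},\qquad A=\kappa+1+\frac{12\ell^3}{\eta}.$$

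Then $\alpha=\eta$. Fix the plan and put $v'=\operatorname{Var}\gamma\le v$.

*Comparison with normal noise.* For $0\le t\le1$, let $\gamma_t=\sum_cs_c(tk_c-\Gamma_{tk_c})$. Let $F_t\in\mathcal S_7(L)$ be the density of

$$\gamma_t+\sqrt{v-tv'}\,G+bH .$$

Then $f=F_0$ is the target density. Put $g=F_1$.

The gamma process has Lévy measure $e^{-y}dy/y$, and $\sum_ck_cs_c^2=v'$. All derivatives of $h$ up to order seven are bounded. For $0\le j\le4$, the generator formula therefore applies to $\psi=F_t^{(j)}$ and gives

$$\partial_t\psi(z)=\sum_ck_c\int_0^\infty\Big[\psi(z+s_cy)-\psi(z)-s_cy\psi'(z)-\tfrac12s_c^2y^2\psi''(z)\Big]\frac{e^{-y}}y\,dy .$$

The bracket is at most $L^{j+3}F_t(z)|s_cy|^3e^{L|s_c|y}/6$ in absolute value. Moreover $L|s_c|\le\ell/A\le1/2$ and $\sum_ck_c|s_c|^3\le v^{3/2}/A$. Hence

$$|\partial_tF_t^{(j)}|\le\zeta L^jF_t,\qquad\zeta=3\ell^3/A\le\eta/4 .$$

The case $j=0$ gives $F_t\le e^{\zeta t}f$. Integrating in $t$ then gives

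$$|g^{(j)}-f^{(j)}|\le(e^\zeta-1)L^jf\le\tfrac12\eta L^jf,\qquad0\le j\le4 .\tag{C.3}$$

*The residual law.* Put $\rho=f+(1-\eta)(f-g)/\eta$. By (C.3), $\rho\ge f/2$ and $|\rho^{(j)}|\le\frac32L^jf$. Therefore

$$f=(1-\eta)g+\eta\rho,\qquad\rho\in\mathcal S_4(3L).\tag{C.4}$$

*Sampling.* With probability $1-\eta$, execute the round, sample $\Lambda(w')+bH$ by Lemma 3, and add $a+\sqrt{v-v'}\,G$. Given the plan, the result is $\Lambda(w)$ plus noise of density $g$. With probability $\eta$, use Lemma 3 to sample $\Lambda(w)$ plus noise of density $\rho$. By (C.4), the output has the target law for every plan.

The round costs at most $(1+\varepsilon/3)S(w)^2/v+(2A+14/\varepsilon)B(w)/\sqrt v$. By Lemma 2(3), the calls to Lemma 3 together cost at most

$$10C_0\eta L^2S(w)^2+4C_0LB(w)=\frac{2\varepsilon}{3}\frac{S(w)^2}v+4C_0\ell\frac{B(w)}{\sqrt v}.$$

Since $A\le C(\ell^2/\varepsilon^2+\ell^5/\varepsilon)$, the lemma follows. □

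## Appendix D

In both proofs, we first apply Lemma 5. We then sample $Y=\Lambda(w/\delta)+Z$ from new tests and return $\hat Q=x+\delta Y$. Given the pilot, $\hat Q-Q$ has the law of $\delta Z$.

**Proof of Theorem 1.** Use Lemma 4 with $v=1-\varepsilon$ and $b=\sqrt\varepsilon$, so that $\ell\le L_0/\sqrt\varepsilon$. With Lemma 5, the total cost is at most

$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\frac{S^2}{\delta^2}+C\varepsilon^{-15/4}\frac{\sqrt M}\delta .$$

The first coefficient is at most $1+7\varepsilon$ for $\varepsilon\le1/2$. □

**Proof of Theorem 2.** Let $f\in\mathcal S_5(L)$. Lemma 5 with $\varepsilon=1$ and Lemma 3 give exact strategies with $\limsup_{\delta\to0}\delta^2EN\le2C_0L^2S^2$, uniformly in the outcome laws. Theorem 3, whose proof does not use Theorem 2, then gives $\mathcal P(f)\le2C_0L^2$.

Fix $0<\varepsilon\le1$. Choose $(\mu,V)$ in (1) with $E[1/V]\le\mathcal P(f)+\varepsilon$. Choose $0<\eta\le1/2$ with $9C_0L^2\eta\le\varepsilon$.

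Let $\xi=b(G'+H)$, where $G'$ is another independent standard normal variable, and put $g=f*\xi$. For $0\le j\le4$,

$$|g^{(j)}-f^{(j)}|\le L^{j+1}f\;E\big[|\xi|e^{L|\xi|}\big].$$

Fix $b>0$ so small that (C.3) holds. As before, (C.4) follows.

To sample $\Lambda(w)+Z$, proceed as follows.

- With probability $\eta$, apply Lemma 3 to $\rho$.
- Otherwise draw $(\mu,V)$ and put $v=\min(V,1/\varepsilon)+b^2$. Sample $\Lambda(w)+\sqrt v\,G+bH$ by Lemma 4. Add $\mu$ and an independent centered normal variable of variance $V+b^2-v$.

The noise in the second branch has density $g$, so the mixture has density $f$.

Since $b^2\le v\le1/\varepsilon+b^2$, the coefficient of $B(w)$ in Lemma 4 is bounded in terms of $f$ and $\varepsilon$. Also $E[1/v]\le\mathcal P(f)+2\varepsilon$. The cost is therefore at most

$$\big((1+\varepsilon)(\mathcal P(f)+2\varepsilon)+\varepsilon\big)S(w)^2+C(f,\varepsilon)B(w).$$

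Apply this to $w/\delta$, use Lemma 5, and decrease $\varepsilon$ by a factor depending on $f$. □

## Appendix E

We first record a compactness fact. For any $(\mu,V)$ independent of $G$ and any $K>0$, symmetry and unimodality of the normal law give

$$\Pr\{|\mu+\sqrt VG|>K\}\ge\max\Big(\tfrac12\Pr\{|\mu|>K\},\ \Pr\{|G|>1\}\Pr\{V>K^2\}\Big).\tag{E.1}$$

Thus tightness of a family of mixtures implies tightness of the pairs $(\mu,V)$.

**Proof of Theorem 3.** Draw $\theta$ uniformly from $\Theta$, and put $J_\delta=\delta^2N/S(\theta)^2$. Assume that $\liminf EJ_\delta$ is finite, and take a sequence $\delta\to0$ that attains it.

After the strategy stops, add $\lceil1/\delta\rceil$ tests to each subdomain without changing $\hat Q$. This changes $EJ_\delta$ by $O(\delta)$ and ensures $N_i\ge1/\delta$. Let $x_i$ be the observed failure fraction in $D_i$. Applying the strong law to the infinite sequence of potential outcomes in $D_i$ shows that $x_i-\theta_i\to0$ in probability.

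Condition on the full record, including the strategy's randomization. The $\theta_i$ are then independent. Their densities are proportional to

$$u^{N_ix_i}(1-u)^{N_i(1-x_i)}$$

on the corresponding sides of $\Theta$, because the sampling decisions contribute no factor involving $\theta$.

By Laplace's approximation (the binomial Bernstein–von Mises theorem [22]), such a density approaches the normal law with mean $x_i$ and variance $x_i(1-x_i)/N_i$ in total variation as $N_i\to\infty$. The convergence is uniform for $x_i$ in compact subsets of the interior of the side. Since $\theta$ is almost surely interior to $\Theta$, these distances tend to zero in probability.

Consequently, the law of $(\hat Q-Q)/\delta$ is within $o(1)$ in total variation of the law of $\mu_\delta+\sqrt{V_\delta}\,G$, where

$$\mu_\delta=\frac{\hat Q-\sum_ip_ix_i}\delta,\qquad V_\delta=\frac1{\delta^2}\sum_i\frac{p_i^2x_i(1-x_i)}{N_i}.$$

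The former law has density $f$. By (E.1) and the boundedness of $EJ_\delta$, a subsequence of $(\mu_\delta,V_\delta,J_\delta)$ converges in law to some $(\mu,V,J)$. The mixture $\mu+\sqrt VG$ has density $f$.

By Cauchy–Schwarz, $V_\delta J_\delta\ge S(x)^2/S(\theta)^2$, and the right side tends to one in probability. Hence $VJ\ge1$ almost surely, and in particular $V>0$. Fatou's lemma gives

$$\mathcal P(f)\le E[1/V]\le EJ\le\lim EJ_\delta .\qquad\square$$

**Proof of Proposition 2.** By (E.1) and Fatou's lemma, the finite infimum in (1) is attained by some $(\mu,V)$. Put $Z=\mu+\sqrt VG$. Differentiating the mixture density gives

$$\frac{f'(Z)}{f(Z)}=-E\Big[\frac G{\sqrt V}\,\Big|\,Z\Big].$$

Jensen's inequality gives $\int(f')^2/f\le E[1/V]$. Equality would force $f'(Z)/f(Z)=-(Z-\mu)/V$ almost surely. Given $(\mu,V)$, the right side is unbounded, whereas $|f'/f|\le L$. The inequality is therefore strict. □

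## References

[1] J. Lv, B.-B. Yin, and K.-Y. Cai, "On the asymptotic behavior of adaptive testing strategy for software reliability assessment," *IEEE Trans. Softw. Eng.*, vol. 40, 2014.

[2] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, vol. 97, 1934.

[3] C. Stein, "A two-sample test for a linear hypothesis whose power is independent of the variance," *Ann. Math. Statist.*, vol. 16, 1945.

[4] M. Huber, "A Bernoulli mean estimate with known relative error distribution," *Random Structures Algorithms*, vol. 50, 2017; arXiv:1309.5413.

[5] J. Wolfowitz, "The efficiency of sequential estimates and Wald's equation for sequential processes," *Ann. Math. Statist.*, vol. 18, 1947.

[6] K.-Y. Cai, Y.-C. Li, and K. Liu, "Optimal and adaptive testing for software reliability assessment," *Inform. Softw. Technol.*, vol. 46, 2004.

[7] P. Étoré and B. Jourdain, "Adaptive optimal allocation in stratified sampling methods," *Methodol. Comput. Appl. Probab.*, vol. 12, 2010.

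[8] A. Carpentier and R. Munos, "Minimax number of strata for online stratified sampling given noisy samples," arXiv:1205.4095, 2012.

[9] K. Morikawa, M. M. Pervin, and J. K. Kim, "TS-Neyman: Posterior sampling for adaptive stratified estimation," arXiv:2606.08418, 2026.

[10] M. Huber, "Tight relative estimation in the mean of Bernoulli random variables," arXiv:2210.12861, 2022.

[11] P. Dagum, R. Karp, M. Luby, and S. Ross, "An optimal algorithm for Monte Carlo estimation," *SIAM J. Comput.*, vol. 29, 2000.

[12] D. Martinez-Taboada and A. Ramdas, "Gaussian-efficient testing by betting on the mean of bounded data," arXiv:2608.21694, 2026.

[13] S. Hait, "Target-aware sequential inference: Pooled versus stratified anytime-valid designs," arXiv:2609.37873, 2026.

[14] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[15] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

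[16] O. Holtz, F. Nazarov, and Y. Peres, "New coins from old, smoothly," *Constr. Approx.*, vol. 33, 2011.

[17] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," in *Proc. ACM Symp. Theory Comput.*, 2017.

[18] M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717, 2024.

[19] F. Garwood, "Fiducial limits for the Poisson distribution," *Biometrika*, vol. 28, 1936.

[20] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[21] T. Nishiyama and I. Sason, "On relations between the relative entropy and χ²-divergence, generalizations and applications," *Entropy*, vol. 22, 2020.

[22] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998, ch. 10.
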